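# Nonparametric Estimation of the Mean Peak Location in a Sample of Response Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ subjects has its own response surface, observed with noise at $n$ points. The surfaces, or a given partial derivative of them, have known Hölder smoothness $k>2$ and a uniformly nondegenerate interior peak, and are otherwise unrelated. We determine the minimax rate for the average of the $N$ peak locations, including its logarithmic factor. The result holds for Gaussian errors, for a common regular fixed design or independent uniform designs, and for $N$ at most polynomial in $n$. Up to $N=n^{k-2}$, the rate is the same as if all subjects shared one surface. Beyond this point it improves at most logarithmically. It is attained by a multiscale bias correction of the kernel peak estimate, whereas averaging individually rate-optimal estimates gives no gain in rate. We also find the threshold on $N$ for root-$N$ inference about the mean peak location of a population, and construct confidence regions below it.

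**Key Words:** Bias correction, functional data, incidental parameters, kernel method, maximal response, minimax rate

## 1. Introduction

The position of a peak is frequently the feature of a regression function that matters most to an investigator. Kernel estimates of it were studied by Müller (1985, 1989) for one predictor and by Facer and Müller (2003) for several. The latter derived a normal limit and confidence ellipsoids, and used them to ask whether two populations peak at the same place. For one surface with $k$ derivatives in $m$ variables, observed at $n$ points, the optimal rate is $n^{-(k-1)/(2k+m)}$; see Tsybakov (1990) and Akhavan et al. (2024). Two-stage designs allow faster rates (Belitser et al., 2012).

In many studies a population is represented by a sample of subjects, each with a curve or surface of its own. One then wants the mean of the individual peak locations, such as the mean best dose combination or the mean age of maximal growth velocity (Gasser et al., 1984). This mean generally differs from the peak of the mean surface, for which confidence regions were given by Davenport et al. (2022). The established approach is to estimate each peak and average the estimates (Kneip and Gasser, 1992).

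Averaging reduces variance but leaves bias. For a linear target the remedy is to undersmooth, and the optimal rates for the mean curve are known (Cai and Yuan, 2011). For a peak, this remedy is limited, because the maximizer of a heavily undersmoothed fit follows the noise. The limit theorem of Facer and Müller, for example, requires a bandwidth large enough to estimate the Hessian consistently. It is therefore not clear how much can be gained from additional subjects.

We answer this question for surfaces with known smoothness $k>2$ and uniformly nondegenerate interior peaks. Suppose that the errors are Gaussian and that the number $N$ of subjects is at most polynomial in $n$. Then the minimax root mean squared error for the average peak location is of exact order

$$\left[(nN)^{-\frac{1}{2k+m}}+\delta+\frac1L\Big(\frac Ln\Big)^{\frac{k-1}{2k+m}}\right]^{k-1},\qquad L=\log\Big(e+\frac{N}{n^{k-2}}\Big). \tag{1.1}$$

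Here $\delta=n^{-1/m}$ for a common regular fixed design and $\delta=0$ for independent uniform designs. Peaks of derivatives are covered as well.

The first two terms in (1.1) would be present even if all subjects were known to have the same surface. The third term is new. It overtakes the first when $N$ is of order $n^{k-2}$, whatever the dimension, and it keeps the error above $n^{-(k-1)^2/(2k+m)}$ up to a logarithmic factor. To see where it comes from, recall that an individual peak can be located only to within about $n^{-(k-1)/(2k+m)}$. A ripple of shorter wavelength moves the peak in a direction that depends on its phase at the peak, and this phase is almost invisible in the data. Such ripples can move all the peaks in the same direction without being detected. Our upper bound shows that there is no further obstacle.

The problem is an infinite-dimensional version of the incidental parameter problem of Neyman and Scott (1948). We know of no earlier minimax result for it. Bonhomme et al. (2026) obtain corrections of arbitrary order when each subject has a nuisance parameter of bounded dimension, and Bigot and Gendre (2013) treat curves that are shifts of a common shape. Averages of nonsmooth functions of scalar means have been analyzed by polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011; Collier and Comminges, 2019). Our lower bound uses their moment matching principle.

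The upper bound also draws on known ideas. Estimating Taylor terms around a pilot from independent observations is standard in functional estimation (Robins et al., 2008; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Robins et al. also omit products of high-resolution factors, in the manner of Smolyak (1963). Expansions over rooted trees are classical (Butcher, 1963), and we claim no novelty for using them. What is needed here is a bound on such an expansion, of growing order, that loses no logarithmic factor at any bandwidth down to the limit in (1.1).

Section 2 describes the model and the kernel estimates. Section 3 contains the corrected estimate and the minimax theorem. Confidence regions and two-group comparisons follow in section 4, and concluding remarks in section 5. All proofs are in the Appendix.

## 2. Preliminaries

Let $\mathcal X=[0,1]^m$. We observe

$$y_{ji}=g_j(x_{ji})+\epsilon_{ji},\qquad i=1,\dots,n,\quad j=1,\dots,N. \tag{2.1}$$

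Fix a multiindex $\nu$ and a real number $k>2$. We are interested in the maximizers of the derivatives $g_j^{(\nu)}$, and $k$ denotes the smoothness of these derivatives. The choice $\nu=0$ gives the peaks of the surfaces themselves. Put

$$p=k+|\nu|+m/2,\qquad \tau=\tfrac12\min(k-2,1).$$

We write $\nabla^r$ for the array of all partial derivatives of order $r$, and $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of an array. For $\beta>0$, let $\beta'$ be the largest integer strictly below $\beta$. The Hölder norm $\|g\|_{(\beta)}$ is the maximum of the supremum norms of the derivatives of order at most $\beta'$ and the $(\beta-\beta')$-Hölder constants of those of order $\beta'$.

Our assumptions are as follows.

**(M1)** The errors are independent of each other and of the design, with $Ee^{t\epsilon_{ji}}\le e^{\sigma^2t^2/2}$ for all real $t$.

**(M2)** Each $g_j$ belongs to the class $\mathcal G$ of functions $g$ with $\|g\|_{(k+|\nu|)}\le B$ for which there is a point $\theta(g)\in[1/4,3/4]^m$ such that

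$$g^{(\nu)}(\theta(g))-g^{(\nu)}(x)\ge\lambda\|x-\theta(g)\|^2,\qquad x\in\mathcal X.$$

Here $\lambda>0$. To make the class rich enough for lower bounds, we take $B\ge1+\|g_0\|_{(k+|\nu|)}$. The function $g_0$ is a fixed polynomial with $g_0^{(\nu)}(x)=-2\lambda\|x-x_0\|^2$, and $x_0$ is the center of $\mathcal X$.

**(M3)** The design is of one of two types.

- **(F)** The points $x_{ji}=x_i$ are fixed. For a constant $C_0$, every cube in $\mathcal X$ of side $C_0n^{-1/m}$ has a design point in its interior, and every cube of side $n^{-1/m}$ contains at most $C_0$ design points. We set $\delta=n^{-1/m}$.
- **(R)** The points $x_{ji}$ are independent and uniform on $\mathcal X$. We set $\delta=0$.

On the cube, the design conditions of Facer and Müller (2003) imply (F).

The letters $C,c$ denote positive constants that depend only on the quantities in (M1)–(M3), and on $A$ when $N\le n^A$ is assumed. All statements are for $n$ larger than such a constant. We write $a\asymp a'$ when $c\le a/a'\le C$.

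Consider one subject, with surface $g$ and peak $\theta=\theta(g)$. The first lemma provides independent estimates of integrals of $g$.

**Lemma 2.1** Assume (M1)–(M3). From the data one can construct random linear functionals $Z_0$ and $Z_{J,1},\dots,Z_{J,J}$, for $1\le J\le\sqrt n$, acting on continuous functions $\psi$ on $\mathcal X$. The observations used by $Z_0$ are used by no other functional, and for each $J$ the functionals $Z_{J,1},\dots,Z_{J,J}$ use disjoint sets of observations. Each functional $Z$ satisfies, with $J=1$ for $Z_0$,

$$\Big|EZ(\psi)-\int\psi g\Big|\le C(J^{1/m}\delta)^{k+|\nu|}\|\psi\|_1,\qquad \operatorname{Var}Z(\psi)\le C\frac Jn\|\psi\|_2^2. \tag{2.2}$$

Moreover, for $t>0$,

$$P\Big(|Z_0(\psi)-EZ_0(\psi)|>C\|\psi\|_2\sqrt{t/n}+C\|\psi\|_\infty t/n\Big)\le2e^{-t}. \tag{2.3}$$

Let $K$ be a real Schwartz function whose Fourier transform equals one near the origin and vanishes outside the ball of radius $m^{-1/2}$. Write $K_s=s^{-m}K(\cdot/s)$. Let $\chi$ be smooth, compactly supported in $(0,1)^m$, and equal to one near $Q=[1/8,7/8]^m$. Define on $\mathbb R^m$

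$$f=(\chi g)^{(\nu)},\qquad f_s=K_s*f,\qquad \hat f_s(x)=Z\big(\chi(\cdot)K_s^{(\nu)}(x-\cdot)\big),$$

where $Z$ is any functional from Lemma 2.1. Thus $f=g^{(\nu)}$ on $Q$, and $\hat f_s$ is a kernel estimate with bandwidth $s$. This kernel lets us bound derivatives of all orders with a single constant.

**Lemma 2.2** Assume (M1)–(M3). The following bounds hold on $\mathbb R^m$ for $0<s\le1$, with $C$ independent of $r$:

$$\|\nabla^r(f_s-f)\|\le Cs^{k-r}\quad(r=0,1,2), \tag{2.4}$$

$$\|\nabla^r(f_s-f_{2s})\|\le Cs^{k-r}\quad(r\ge0),\qquad \|\nabla^rf_s\|\le Cs^{2+2\tau-r}\quad(r\ge3), \tag{2.5}$$

and, for all $r\ge0$,

$$\|\nabla^r(E\hat f_s-f_s)\|\le C\Big(\frac{J^{1/m}\delta}{s}\Big)^{k+|\nu|}s^{k-r},\qquad E\|\nabla^r(\hat f_s-E\hat f_s)\|^2\le\frac{CJ}{ns^{2p}}\,s^{2(k-r)}. \tag{2.6}$$

We also need a pilot estimate. Choose an integer $1\le\ell\le\log n$ and put

$$h=(\ell/n)^{1/(2p)}.$$

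Compute $\hat f_h$ from $Z_0$, let $\theta^0$ be a measurable maximizer of it over $Q$, and put $H=\nabla^2\hat f_h(\theta^0)$. If $H\preceq-\lambda\,\mathrm{Id}$ fails, replace $H$ by $-\lambda\,\mathrm{Id}$.

**Lemma 2.3** Assume (M1)–(M3). There are a random variable $\xi\ge1$ and an event $\mathcal E$, both determined by $g$ and the observations used in $Z_0$, such that

$$P(\mathcal E^c)\le n^{-12p},\qquad P\big(\xi\ell>C(\ell+t)\big)\le Ce^{-t}\quad(t>0). \tag{2.7}$$

On $\mathcal E$,

$$\xi\ell\le C\log n,\qquad\|\theta^0-\theta\|\le C\xi h^{k-1},\qquad\|H-\nabla^2f_h(\theta^0)\|\le h^\tau. \tag{2.8}$$

## 3. Optimal Estimation of the Mean Peak Location

We first construct an estimate with very small bias for a single subject. Choose an integer $I\ge0$ and bandwidths

$$s_i=2^{-i}h\quad(0\le i\le I),\qquad b=s_I.$$

Define vector fields

$$\phi_0(u)=u-H^{-1}\nabla f_h(\theta^0+u),\qquad \phi_i(u)=-H^{-1}\nabla(f_{s_i}-f_{s_{i-1}})(\theta^0+u)\quad(1\le i\le I). \tag{3.1}$$

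The equation $\nabla f_b(\theta^0+u)=0$ is equivalent to

$$u=\sum_{i=0}^I\phi_i(u). \tag{3.2}$$

Let $a_{i,r}=\nabla^r\phi_i(0)/r!$, regarded as an $r$-linear map with values in $\mathbb R^m$.

Repeated substitution in (3.2) gives a series indexed by trees. By a *tree* $T$ we mean a finite rooted tree in which the children of every vertex are ordered and every vertex $v$ has a *level* $i(v)\in\{0,\dots,I\}$. If the root has level $i$ and subtrees $T_1,\dots,T_r$, put

$$\Phi(T)=a_{i,r}[\Phi(T_1),\dots,\Phi(T_r)].$$

A single vertex of level $i$ has value $a_{i,0}$. We write $|T|$ for the number of vertices and define the *weight*

$$w(T)=\sum_{v\in T}(1+i(v)).$$

To estimate $\Phi(T)$, let $J=|T|$ and assign $Z_{J,1},\dots,Z_{J,J}$ to the vertices in a fixed order. At each vertex, compute the coefficient $\hat a_{i,r}$ from (3.1), with $f_s$ replaced by the estimate based on that vertex's functional. Call the resulting value $\hat\Phi(T)$, and put

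$$\tilde\theta=\theta^0+\sum_{T:\ w(T)\le I+\ell}\hat\Phi(T). \tag{3.3}$$

Finally, let $\hat\theta$ be the projection of $\tilde\theta$ onto the ball of radius $n^{5p}$ about the origin. The projection serves only to control rare failures of the pilot.

The trees with one vertex add up to a Newton step based on an undersmoothed gradient. The larger trees correct for the error in $H$ and for expanding at $\theta^0$ instead of $\theta$. The bound on the weight prevents too many noisy factors from being multiplied together.

**Theorem 3.1** Assume (M1)–(M3). There is a constant $M\ge1$ with the following property. If $1\le\ell\le\log n$ and

$$b\ge Mh^{k-1}/\ell,\qquad b\ge2^\ell\delta, \tag{3.4}$$

then, uniformly over $g\in\mathcal G$,

$$\|E\hat\theta-\theta\|\le Cb^{k-1},\qquad E\|\hat\theta-\theta\|^2\le\frac{C\,\ell\,4^{p\ell}}{nb^{2|\nu|+m+2}}. \tag{3.5}$$

For $\ell=1$, these are the usual orders of bias and variance for a linear estimate of the gradient with bandwidth $b$. They hold even when the Hessian cannot be estimated consistently with that bandwidth. An individual $\hat\theta$ may be very noisy, and is intended for averaging. The sum (3.3) has at most $\sum_J4^J\binom{I+\ell}{J}\le5^{I+\ell}$ terms, which is polynomial in $n$ under (3.4).

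We now return to $N$ subjects. The target and its estimate are

$$\bar\theta=\frac1N\sum_{j=1}^N\theta(g_j),\qquad\hat\mu=\frac1N\sum_{j=1}^N\hat\theta_j.$$

With $L=\log(e+Nn^{2-k})$, define

$$b_{n,N}=(nN)^{-1/(2p)}+\delta+\frac1L\Big(\frac Ln\Big)^{(k-1)/(2p)},\qquad\rho_{n,N}=b_{n,N}^{\,k-1}. \tag{3.6}$$

The tuning parameters are chosen as follows. Take $\ell=1$ if the design is (F) and $m(k-1)\ge2p$. Otherwise take $\ell=\max(1,\lfloor c_1L\rfloor)$, where $c_1$ is a sufficiently small constant. Let $b$ be the smallest number $2^{-I}h$ that satisfies (3.4) and $b\ge(nN)^{-1/(2p)}$. The following is our main result.

**Theorem 3.2** Assume (M1)–(M3), fix $A>0$, and let $1\le N\le n^A$. Then

$$\sup_{g_1,\dots,g_N\in\mathcal G}E\|\hat\mu-\bar\theta\|^2\le C\rho_{n,N}^2. \tag{3.7}$$

If the errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, then every estimate $\check\mu$ based on all the data satisfies

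$$\sup_{g_1,\dots,g_N\in\mathcal G}P\big(\|\check\mu-\bar\theta\|\ge c\rho_{n,N}\big)\ge\frac13. \tag{3.8}$$

In this case the minimax mean squared error is therefore of exact order $\rho_{n,N}^2$.

For $N\le n^{k-2}$, the third term of $b_{n,N}$ is at most the first. For $n^{k-2+\eta}\le N\le n^A$ with fixed $\eta>0$, and under either (R) or $m(k-1)<2p$,

$$\rho_{n,N}\asymp n^{-(k-1)^2/(2p)}(\log n)^{-(k-1)(2p-k+1)/(2p)},$$

with constants depending also on $\eta$. The condition $m(k-1)<2p$ always holds for one or two predictors.

The theorem also shows that an estimate which is rate-optimal for one subject is unsuitable for averaging.

**Corollary 3.1** Assume (M2), (M3) and independent $\mathcal N(0,\sigma^2)$ errors. Suppose an estimate $\check\theta$ for one subject satisfies $\sup_{\mathcal G}E\|\check\theta-\theta\|^2\le C'n^{-(k-1)/p}$. Then there is $c'>0$, depending on $C'$, such that for large $n$

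$$\sup_{\mathcal G}\|E\check\theta-\theta\|\ge c'n^{-(k-1)/(2p)}.$$

Hence the average of such estimates has worst-case root mean squared error of order $n^{-(k-1)/(2p)}$ for every $N$.

## 4. Application: Confidence Regions for the Mean Peak Location of a Population

Suppose now that $g_1,\dots,g_N$ are drawn independently from a distribution $\Pi$ on $\mathcal G$, independently of the designs and errors. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $\theta(g)$ under $\Pi$. Let $\mathcal P$ consist of all $\Pi$ with $\Sigma\succeq\gamma\,\mathrm{Id}$, where $\gamma>0$ is fixed and sufficiently small.

### 4.1 The Range of Root-N Estimation

If the peaks were observed directly, $\mu$ could be estimated at rate $N^{-1/2}$. The threshold up to which this remains possible is

$$N_n^*=\begin{cases}n^{2(k-1)/(m+2|\nu|+2)},&k\ge2+\dfrac{2}{m+2|\nu|},\\[3mm] n^{(k-1)^2/p}(\log n)^{(k-1)(2p-k+1)/p},&2<k<2+\dfrac2{m+2|\nu|}.\end{cases} \tag{4.1}$$

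**Theorem 4.1** Assume (M2), (M3), independent $\mathcal N(0,\sigma^2)$ errors, and $N\le n^A$. Then

$$\inf_{\check\mu}\sup_{\Pi\in\mathcal P}E\|\check\mu-\mu\|^2\asymp N^{-1}+\rho_{n,N}^2,$$

and $\hat\mu$ attains this order. If $N/N_n^*\to\infty$, no estimate satisfies $\sqrt N(\check\mu-\mu)=O_p(1)$ uniformly over $\mathcal P$.

The table compares $N_n^*$ with $n^{(k-1)/p}$. By Corollary 3.1, the latter is the corresponding threshold for averages of individually rate-optimal estimates.

| Peak of | $m$ | $\lvert\nu\rvert$ | $k$ | $n^{(k-1)/p}$ | $N_n^*$ |
|---|---|---|---|---|---|
| a curve | 1 | 0 | 3 | $n^{4/7}$ | $n^{8/7}(\log n)^{20/7}$ |
| a curve | 1 | 0 | 4 | $n^{2/3}$ | $n^2$ |
| a velocity curve | 1 | 1 | 3 | $n^{4/9}$ | $n^{4/5}$ |
| a surface | 2 | 0 | 3 | $n^{1/2}$ | $n$ |

### 4.2 Confidence Regions and Comparison of Two Groups

Below the threshold, inference can proceed as though the peaks had been observed. Let $\hat\Sigma$ be the sample covariance matrix of the pilot estimates $\theta_1^0,\dots,\theta_N^0$.

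**Corollary 4.1** Assume (M1)–(M3), and let $n,N\to\infty$ with $N=o(N_n^*)$. Then, uniformly over $\mathcal P$,

$$\sqrt N(\hat\mu-\bar\theta)\xrightarrow{p}0,\qquad\sqrt N\,\hat\Sigma^{-1/2}(\hat\mu-\mu)\xrightarrow{\mathcal D}\mathcal N_m(0,\mathrm{Id}).$$

The region

$$\{z:\ N(\hat\mu-z)^T\hat\Sigma^{-1}(\hat\mu-z)\le\chi_m^2(1-\alpha)\} \tag{4.2}$$

covers $\mu$ with probability tending to $1-\alpha$, uniformly over $\mathcal P$. If two independent groups of sizes $N_1,N_2$ each satisfy these conditions and have the same mean peak location, then

$$(\hat\mu_1-\hat\mu_2)^T\big(\hat\Sigma_1/N_1+\hat\Sigma_2/N_2\big)^{-1}(\hat\mu_1-\hat\mu_2)\xrightarrow{\mathcal D}\chi_m^2.$$

No asymptotic bias has to be estimated or assumed to vanish in (4.2).

## 5. Concluding Remarks

The results describe the trade-off between recruiting subjects and measuring each subject more often. With independent uniform designs, the rate for $\bar\theta$ depends only on the total number $nN$ of observations as long as $N\le n^{k-2}$. For larger $N$, within the polynomial range, a polynomial improvement requires more observations per subject.

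There are several limitations. The construction uses the smoothness $k$ and the constants in (M1)–(M3), and we have not studied data-driven tuning. The constants in the bounds have not been optimized, and we make no claim about performance at small $n$. Degenerate peaks, boundary peaks and superpolynomial $N$ are not covered.

## Appendix

Subsection A.1 proves the lemmas of section 2. Subsection A.2 contains the bound for sums over trees, from which A.3 derives the upper bounds. The lower bound is proved in A.4, and the results of section 4 in A.5.

### A.1 Proofs of the Preliminary Results

**Proof of Lemma 2.1.** Under (R), reserve $\lfloor n/2\rfloor$ observations for $Z_0$. From the others form $J$ groups of size $\lfloor n/(2J)\rfloor$. Let each functional be the mean of $y_i\psi(x_i)$ over its group. Then (2.2) is immediate. For $r\ge2$,

$$E|y_i\psi(x_i)|^r\le C^rr!\,\|\psi\|_2^2\|\psi\|_\infty^{r-2},$$

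so Bernstein's inequality for sums gives (2.3).

Under (F), partition $\mathcal X$ into congruent cubes of side $\asymp n^{-1/m}$, each with at least two design points in its interior. Reserve one point in each cube for $Z_0$. The reserved points and the remaining points each satisfy the first condition in (F), with a larger constant.

For a fixed integer $D_0$, we can therefore partition $\mathcal X$ into cubic cells of side $\asymp(J/n)^{1/m}$, each consisting of $D_0^m$ congruent subcubes that contain at least $J$ remaining points. Give one point of every subcube to each of $J$ groups. For each group and cell, fit a polynomial of degree less than $k+|\nu|$ by least squares. Let $Z(\psi)$ be the integral of $\psi$ times the fitted piecewise polynomial. Construct $Z_0$ in the same way from the reserved points.

On the unit cube, polynomials $P$ of this degree satisfy $\sup\|\nabla P\|\le C\sup|P|$. For $D_0$ large, the supremum of $|P|$ on a cell is thus at most twice its maximum at the group's points. Consequently the fit is unique, reproduces polynomials, and has the form $\sum_iw_i(x)y_i$ with $|w_i(x)|\le2$. Taylor's formula gives the bias bound in (2.2).

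The coefficient of $y_i$ in $Z(\psi)$ has absolute value at most $2\int_{\rm cell}|\psi|$. By the Cauchy–Schwarz inequality, the squared coefficients sum to at most $C(J/n)\|\psi\|_2^2$. With (M1), this gives the variance bound and (2.3). □

**Proof of Lemma 2.2.** The kernel integrates to one and its other moments vanish, so Taylor's formula gives (2.4).

Bernstein's inequality for band-limited functions states that if $W$ is bounded and its Fourier transform is supported in the ball of radius $\omega$, then each first partial derivative is bounded by $\omega\sup|W|$ (Nikol'skii, 1975, Chapter 3). For $\omega=m^{-1/2}/s$, it follows that

$$\|\nabla^rW\|\le s^{-r}\sup|W|,\qquad r\ge0. \tag{A.1}$$

Taking $W=f_s-f_{2s}$ gives the first part of (2.5).

A third derivative of $f_s$ is the convolution of a first derivative of $K_s$, which has integral zero, with a $2\tau$-Hölder function. It is therefore $O(s^{2\tau-1})$, and (A.1) gives the second part of (2.5).

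The function $E\hat f_s-f_s$ is the convolution of $K_s^{(\nu)}$ with a bounded function of compact support. By (2.2), it is bounded by $C(J^{1/m}\delta)^{k+|\nu|}s^{-|\nu|}$. Hence (A.1) gives the first part of (2.6). The second part follows from (2.2) and Plancherel's identity, which yields $\int\|\nabla^rK_s^{(\nu)}\|^2\le Cs^{-2r-2|\nu|-m}$. □

**Proof of Lemma 2.3.** We have $nh^{2p}=\ell$ and $\delta\le h$. By (2.3) and (2.6), for fixed $x$ and $r=0,1,2$,

$$P\Big(\|\nabla^r(\hat f_h-f_h)(x)\|>Ch^{k-r}(1+t/\ell)\Big)\le Ce^{-t}. \tag{A.2}$$

Put $\xi=1+\|\nabla\hat f_h(\theta)\|/h^{k-1}$. Since $\nabla f(\theta)=0$, (2.4) and (A.2) give the tail bound in (2.7).

If the responses used in $Z_0$ are bounded by $n$ in absolute value, the functions in (A.2) have Lipschitz constants at most $n^C$. The responses violate this bound with probability smaller than any power of $1/n$. Apply (A.2) on a sufficiently fine grid of polynomial size, with $t$ a large multiple of $\log n$. We obtain an event $\mathcal E$ of probability at least $1-n^{-12p}$ on which $\xi\ell\le C\log n$ and

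$$\sup_Q\|\nabla^r(\hat f_h-f_h)\|\le Ch^{k-r}\log n,\qquad r=0,1,2. \tag{A.3}$$

By (M2), $\nabla^2f(\theta)\preceq-2\lambda\,\mathrm{Id}$. By Hölder continuity, there is a ball $\mathcal B$ about $\theta$, of fixed radius and interior to $Q$, on which

$$\nabla^2f\preceq-\tfrac32\lambda\,\mathrm{Id}. \tag{A.4}$$

On $\mathcal E$, (M2), (2.4) and (A.3) give $\lambda\|\theta^0-\theta\|^2\le Ch^k\log n$. Thus $\theta^0\in\mathcal B$ and $\nabla\hat f_h(\theta^0)=0$. Also $\nabla^2\hat f_h\preceq-\lambda\,\mathrm{Id}$ on $\mathcal B$. It follows that $H$ is not replaced and that $\lambda\|\theta^0-\theta\|\le\|\nabla\hat f_h(\theta)\|$. Finally, $Ch^{k-2}\log n\le h^\tau$ for large $n$. This proves (2.8). □

### A.2 A Bound for Sums over Trees

In this subsection we condition on the pilot observations and assume that $\mathcal E$ occurs. Conditional expectation is denoted by $E_0$. The constants $C$ here do not depend on $M$.

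For a large constant $C_1$, define

$$c_{0,0}=C_1\xi h^{k-1},\qquad c_{0,r}=\frac{C_1h^{\tau+1-r}}{r!}\quad(r\ge1),\qquad c_{i,r}=\frac{C_1s_i^{k-1-r}}{r!}\quad(i\ge1,\ r\ge0).$$

In all cases $c_{i,r}\ge C_1s_i^{k-1-r}/r!$. The operator norm of $H^{-1}$ is at most $1/\lambda$, so Lemmas 2.2 and 2.3 give

$$\|a_{i,r}\|\le c_{i,r}. \tag{A.5}$$

For $a_{0,0}$ we used $\|\nabla f_h(\theta^0)\|\le Ch^{k-1}+C\|\theta^0-\theta\|$. For $a_{0,1}$ we used the identity $a_{0,1}=H^{-1}(H-\nabla^2f_h(\theta^0))$. By (2.6), a coefficient estimated from one of $J$ groups satisfies

$$\|E_0\hat a_{i,r}-a_{i,r}\|\le\Big(\frac{J^{1/m}\delta}{s_i}\Big)^{k+|\nu|}c_{i,r},\qquad E_0\|\hat a_{i,r}-E_0\hat a_{i,r}\|^2\le\frac J\ell\,4^{pi}c_{i,r}^2. \tag{A.6}$$

Let $c(T)=\prod_vc_{i(v),r(v)}$, where $r(v)$ is the number of children of $v$. Then $\|\Phi(T)\|\le c(T)$. Put

$$d(T)=I-\max_vi(v),\qquad\Lambda=I+\ell,\qquad\kappa=k-\tfrac12.$$

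Both the bias and the variance will be controlled by the following sum over all trees:

$$S=\sum_Tc(T)\Big(3\sqrt{1+d(T)}\Big)^{|T|}\min\{1,2^{\kappa(w(T)-\Lambda)}\}.$$

**Lemma A.1** If $M$ is large enough and (3.4) holds, then

$$\sum_Tc(T)\le C\xi h^{k-1},\qquad S\le C\xi\,e^{C\xi\ell/M}\,2^{-\ell/4}\,b^{k-1}.$$

**Proof.** Fix $d\in\{0,\dots,I\}$ and put $i^*=I-d$ and $q=k-3/4$. For $0\le i\le i^*$, let

$$z_i=3\sqrt{1+d}\;2^{\,q\min(1+i,\,d)+(1+i)/4},\qquad\Psi(x)=\sum_{i=0}^{i^*}z_i\sum_{r\ge0}c_{i,r}x^r.$$

Note that $1\le z_i\le C\sqrt{1+d}\,2^{q\min(i,d)+i/4}$.

*Step 1: a majorant.* Put $x_d=2\Psi(0)$. The exponent $q\min(i,d)+i/4-(k-1)i$ equals $i/2$ for $i\le d$. After that it decreases with slope $-(k-5/4)$. Hence

$$x_d\le C\xi\sqrt{1+d}\;2^{d/2}h^{k-1},\qquad\frac{x_d}{s_{i^*}}=\frac{x_d}{2^db}\le\frac{C\xi\ell}{M}, \tag{A.7}$$

where the last inequality uses (3.4). Next,

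$$\Psi'(x_d)\le C_1e^{x_d/s_{i^*}}\Big(z_0h^\tau+\sum_{i=1}^{i^*}z_is_i^{k-2}\Big).$$

Since $i+d\le I$, we have $\min(i,d)\le I/2$. Therefore

$$q\min(i,d)+\frac i4-(k-2)i\le\frac54\min(i,d)+\frac i4\le\frac{7I}8.$$

By (3.4), $2^I\le\ell h^{2-k}$. It follows that $I\le C\log n$ and $z_is_i^{k-2}\le C\sqrt{1+d}\,\ell h^{(k-2)/8}$. Using $\xi\ell\le C\log n$, we obtain

$$\Psi'(x_d)\le C(\log n)^3h^{\tau/4}n^{C/M}\le\tfrac12 \tag{A.8}$$

if $M$, and then $n$, is large enough. By convexity, $\Psi(x_d)\le\Psi(0)+x_d/2=x_d$.

Let $U$ be the sum of $c(T)\prod_vz_{i(v)}$ over all trees with levels at most $i^*$. The sums restricted to trees of bounded height are the iterates of $\Psi$ started at zero. Hence $U\le x_d$. The case $d=0$ proves the first assertion.

*Step 2: distributing the truncation factor over the vertices.* Let $d(T)=d$. Mark a vertex $v^*$ of level $i^*$, choosing a leaf if $i^*=0$. Put $w'=\sum_{v\ne v^*}(1+i(v))$, so that $w(T)-\Lambda=w'+1-d-\ell$. Since $\kappa=q+1/4$,

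$$\begin{aligned}\min\{1,2^{\kappa(w(T)-\Lambda)}\}&\le2^\kappa\min\{1,2^{q(w'-d)}\}\,2^{(w'-\ell)/4}\\&=2^{\kappa-qd-\ell/4}\,2^{q\min(w',d)+w'/4}.\end{aligned}$$

The function $\min(\cdot,d)$ is subadditive on $[0,\infty)$. The contribution of $T$ to $S$ is therefore at most

$$C\sqrt{1+d}\;2^{-qd-\ell/4}\;c(T)\prod_{v\ne v^*}z_{i(v)}. \tag{A.9}$$

*Step 3: summing over marked trees.* We sum $c(T)\prod_{v\ne v^*}z_{i(v)}$ by decomposing the tree along the path from the root to $v^*$. For each proper ancestor of $v^*$, we choose its level, its number of children, the child on the path, and the other subtrees. This gives the factor

$$\sum_{i\le i^*}z_i\sum_{r\ge1}r\,c_{i,r}U^{r-1}=\Psi'(U)\le\tfrac12.$$

If $i^*\ge1$, the marked vertex and its descendants give

$$\sum_rc_{i^*,r}U^r\le C_1s_{i^*}^{k-1}e^{x_d/s_{i^*}}.$$

If $i^*=0$, the marked leaf gives $c_{0,0}=C_1\xi s_{i^*}^{k-1}$. Summing over the length of the path and using (A.7), we obtain at most $C\xi(2^db)^{k-1}e^{C\xi\ell/M}$ in both cases.

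By (A.9), the trees with $d(T)=d$ contribute at most

$$C\xi\,e^{C\xi\ell/M}\,2^{-\ell/4}\,b^{k-1}\sqrt{1+d}\;2^{-d/4}$$

to $S$. Summation over $d$ completes the proof. □

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 3.1.** We first work conditionally on the pilot, on $\mathcal E$.

*The full series.* By Lemma A.1, $u=\sum_T\Phi(T)$ converges absolutely, and $\|u\|\le C\xi h^{k-1}$. By (2.5), each $\phi_i$ equals its Taylor series on $\mathbb R^m$. Grouping the trees by their roots shows that $u$ solves (3.2), so $\nabla f_b(\theta^0+u)=0$. By (2.8), $\theta^0+u\in\mathcal B$ for large $n$. Then (A.4) and (2.4) give

$$\lambda\|\theta^0+u-\theta\|\le\|\nabla f(\theta^0+u)\|\le Cb^{k-1}. \tag{A.10}$$

The trees omitted from (3.3) contribute at most $S$ in norm to $u$.

*The retained trees.* Let $w(T)\le\Lambda$, and write $d=d(T)$ and $J=|T|$. Since $w(T)\ge J+I-d$, we have $J\le d+\ell$ and $w(T)-\Lambda\ge-(d+\ell)$. Every bandwidth $s_{i(v)}$ in $T$ is at least $2^db\ge2^{d+\ell}\delta$. The relative bias in (A.6) is thus at most

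$$\varrho=\big((d+\ell)2^{-(d+\ell)}\big)^k\le\min\{1,C2^{\kappa(w(T)-\Lambda)}\}.$$

The estimated coefficients at different vertices are independent, and $\hat\Phi(T)$ is linear in each of them. Hence

$$\|E_0\hat\Phi(T)-\Phi(T)\|\le c(T)\big((1+\varrho)^J-1\big)\le c(T)\,2^J\varrho.$$

These bounds sum to at most $CS$. With (A.10), this gives

$$\|E_0\tilde\theta-\theta\|\le Cb^{k-1}+CS. \tag{A.11}$$

Since $J/\ell\le1+d$, independence, (A.5) and (A.6) also give

$$\big(E_0\|\hat\Phi(T)\|^2\big)^{1/2}\le c(T)\prod_v\big(2+\sqrt{1+d}\;2^{p\,i(v)}\big)\le c(T)\big(3\sqrt{1+d}\big)^J2^{pw(T)}.$$

As $w(T)\le\Lambda$ and $p\ge\kappa$, we have $2^{pw(T)}\le2^{p\Lambda}2^{\kappa(w(T)-\Lambda)}$. By Minkowski's inequality,

$$\big(E_0\|\tilde\theta-\theta\|^2\big)^{1/2}\le C\xi h^{k-1}+2^{p\Lambda}S. \tag{A.12}$$

*Averaging over the pilot.* Use $\xi\le Me^{\xi\ell/M}$, Lemma A.1 and (2.7). For $M$ large,

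$$E[S^21_{\mathcal E}]\le CM^2e^{C\ell/M}2^{-\ell/2}b^{2(k-1)}\le CM^2b^{2(k-1)}.$$

We now fix $M$ and absorb it into the constants. Since $E\xi^2\le C$ and $h^{k-1}\le2^{p\Lambda}b^{k-1}$, (A.11) and (A.12) yield

$$\|E[(\tilde\theta-\theta)1_{\mathcal E}]\|\le Cb^{k-1},\qquad E[\|\tilde\theta-\theta\|^21_{\mathcal E}]\le C4^{p\Lambda}b^{2(k-1)}=\frac{C\ell4^{p\ell}}{nb^{2|\nu|+m+2}}.$$

*The projection.* We have $b\ge1/n$ and $4^{p\Lambda}\le n^{4p}$. The projection does not increase the distance to $\theta$, and $\|\hat\theta-\tilde\theta\|\le\|\tilde\theta\|^2n^{-5p}$. It therefore changes the first expectation above by at most $Cn^{-p}\le Cb^{k-1}$. The event $\mathcal E^c$ contributes at most $Cn^{-7p}$ to the bias and $Cn^{-2p}$ to the second moment. This proves (3.5). □

**Proof of (3.7).** Suppose first that the design is (R) or that $m(k-1)<2p$. We have $L\le C\log n$. For $c_1$ small, it follows that $\ell\le\log n$ and $2^\ell\delta\le h^{k-1}/\ell$. Also $\ell\asymp L$. In the remaining case, $\ell=1$ and $h^{k-1}\le\delta$.

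In both cases $h$ itself satisfies the requirements on $b$, so $b$ is well defined, and $b\le Cb_{n,N}$. Independence of the subjects and Theorem 3.1 give

$$E\|\hat\mu-\bar\theta\|^2\le Cb^{2(k-1)}\Big(1+\frac{\ell4^{p\ell}}{nNb^{2p}}\Big).$$

If $\ell=1$, the fraction is bounded because $nNb^{2p}\ge1$. If $\ell\ge2$, then $L\ge\ell/c_1$, and (3.4) gives

$$nNb^{2p}\ge Nn^{2-k}\ell^{-2p}=(e^L-e)\,\ell^{-2p}.$$

The fraction is again bounded if $c_1$ is small. □

### A.4 Proof of the Lower Bound

Take $x_0$ as the origin and let $\mathbf e=(1,\dots,1)^T/\sqrt m$.

**Lemma A.2** Under the assumptions of (3.8), there are finitely supported distributions $\Pi_+,\Pi_-$ on $\mathcal G$ and numbers $z_0$ and $\Delta\ge c\rho_{n,N}$ with the following properties when the surfaces are drawn independently from $\Pi_\pm$.

(i) The two laws of the data are at total variation distance at most $1/10$.

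(ii) Under $\Pi_\pm$, the variable $\pm(\mathbf e^T\bar\theta-z_0)$ has mean at least $\Delta/2$, and it is at least $\Delta/2$ with probability at least $0.99$.

**Proof.** Let $G$ be smooth and supported in the unit ball, with $G^{(\nu)}(x)=\mathbf e^Tx$ for $\|x\|\le1/2$. For a small constant $c_0$, put $G_s=c_0s^{k+|\nu|}G(\cdot/s)$. For $s\le1$ we have $\|G_s\|_{(k+|\nu|)}\le1/2$, and

$$\nabla G_s^{(\nu)}(x)=c_0s^{k-1}\mathbf e\qquad\text{for }\|x\|\le s/2.$$

Suppose that $g-g_0$ has Hölder norm at most one, and that the gradient and Hessian of $(g-g_0)^{(\nu)}$ are uniformly $o(1)$. Then $\nabla^2g^{(\nu)}=-4\lambda\,\mathrm{Id}+o(1)$, the peak is near the origin, and $g\in\mathcal G$. Moreover, for every $x\in\mathcal X$,

$$\theta(g)-x=(4\lambda)^{-1}\nabla g^{(\nu)}(x)+o\big(\|\nabla g^{(\nu)}(x)\|\big). \tag{A.13}$$

We also note that under (M3), the expected number of one subject's design points in a ball of radius $t$ is at most $Cn(t+\delta)^m$.

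We distinguish three cases, according to which term of $b_{n,N}$ is largest.

*Case 1: the first term.* Let $s=(nN)^{-1/(2p)}\ge\delta$. Let $\Pi_-$ and $\Pi_+$ be the point masses at $g_0$ and $g_0+G_s$. The peaks are $0$ and $c_0s^{k-1}\mathbf e/(4\lambda)$, which gives (ii). The Kullback–Leibler divergence is at most $Cc_0^2nNs^{2p}=Cc_0^2$, which gives (i) for small $c_0$.

*Case 2: the second term.* The design is (F). The cube of side $\delta$ about the origin contains at most $C_0$ design points. It therefore contains a ball of radius $s=c\delta$ with no design point. Translate $g_0$ and $g_0+G_s$ to the center of this ball. Both translates belong to $\mathcal G$, they give the same law to the data, and their peaks differ by $c_0s^{k-1}\mathbf e/(4\lambda)$.

*Case 3: the third term.* This term is at most $n^{-(k-1)/(2p)}$, so $N\ge n^{k-2}$. Let $D=4\lceil C_2L\rceil$, where $C_2\ge1$ will be chosen after $c_0$. For the rest of this proof put

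$$h=(D/n)^{1/(2p)},\qquad R=\frac{c_0h^{k-1}}{4\lambda},\qquad s=\frac{2R}{\pi D},\qquad t_i=\frac{2i}D-1\quad(0\le i\le D).$$

Then $s\asymp b_{n,N}$ and $\delta\le h^{k-1}$. Let $\omega$ be smooth, equal to one for $\|x\|\le2$ and zero for $\|x\|\ge3$. Define

$$V(x)=c_0s^{k+|\nu|}\,\omega(x/R)\sin\Big(\frac{\mathbf e^Tx}{s}-\frac{\pi|\nu|}2\Big),\qquad g_{i,\zeta}=g_0+t_iG_h+\zeta V\quad(\zeta=\pm1).$$

Since $s\le R$, we have $\|V\|_{(k+|\nu|)}\le1/2$ for small $c_0$. Hence $g_{i,\zeta}\in\mathcal G$.

For $\|x\|\le2R$ we have $V^{(\nu)}(x)=c_0m^{-|\nu|/2}s^k\sin(\mathbf e^Tx/s)$. Also $\cos(Rt_i/s)=(-1)^i$. Applying (A.13) at $x=Rt_i\mathbf e$ gives

$$\mathbf e^T\theta(g_{i,\zeta})=Rt_i+\zeta(-1)^i\Delta\,(1+o(1)),\qquad\Delta=\frac{c_0m^{-|\nu|/2}s^{k-1}}{4\lambda}, \tag{A.14}$$

uniformly in $i$ and $\zeta$.

Under $\Pi_\pm$, draw $i$ with the binomial probabilities $\pi_i=2^{-D}\binom Di$ and set $\zeta=\pm(-1)^i$. The second term in (A.14) is then always $\pm\Delta(1+o(1))$. The first term has mean zero, and its average over the subjects has standard deviation at most $R/\sqrt N$. Furthermore,

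$$\frac{R}{\Delta\sqrt N}\le C(\log n)^{k-1}\,n^{(k-2)\left(\frac{k-1}{2p}-\frac12\right)}\to0.$$

Chebyshev's inequality proves (ii), with $z_0=0$.

To prove (i), consider one subject and condition on its design. Let $\beta_1,\beta_2\in\mathbb R^n$ be the vectors of values of $G_h/\sigma$ and $V/\sigma$ at the design points, and let $\Gamma=\|\beta_1\|+\|\beta_2\|$. For a standard normal vector $\varepsilon$, write $\mathcal L_\beta=\exp(\beta^T\varepsilon-\|\beta\|^2/2)$. The densities of the two mixtures relative to the law under $g_0$ are

$$P_\pm=\sum_i\pi_i\,\mathcal L_{t_i\beta_1\pm(-1)^i\beta_2}.$$

Since $E\mathcal L_\beta\mathcal L_{\beta'}=\sum_r(\beta^T\beta')^r/r!$,

$$E(P_+-P_-)^2=\sum_{r\ge1}\frac1{r!}\Big\|\sum_i\pi_i(-1)^i\big[(t_i\beta_1+\beta_2)^{\otimes r}-(t_i\beta_1-\beta_2)^{\otimes r}\big]\Big\|^2.$$

The bracket is a polynomial in $t_i$ of degree at most $r-1$. The sum over $i$ is a multiple of its $D$-th difference, and so vanishes for $r\le D$. The norm of the bracket is at most $2r\|\beta_2\|\Gamma^{r-1}$. Using $r\le2^{-D}4^{r-1}$ for $r>D$, we obtain

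$$E(P_+-P_-)^2\le4\|\beta_2\|^2\sum_{r>D}\frac{r\,\Gamma^{2(r-1)}}{(r-1)!}\le4\|\beta_2\|^2\,2^{-D}e^{4\Gamma^2}.$$

The density $(P_++P_-)/2$ is a mixture of the $\mathcal L_\beta$ in which $\beta$ has mean zero and norm at most $\Gamma$. By Jensen's inequality, it is at least $e^{-\Gamma^2/2}$. Therefore

$$E\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le E\frac{(P_+-P_-)^2}{P_++P_-}\le2\|\beta_2\|^2\,2^{-D}\exp\big(9\|\beta_1\|^2+9\|\beta_2\|^2\big). \tag{A.15}$$

Counting design points gives

$$E\|\beta_1\|^2\le Cc_0^2nh^{2p}=Cc_0^2D,\qquad E\|\beta_2\|^2\le Cnh^{2p(k-1)}=CD^{k-1}n^{2-k}=o(1),$$

with $C$ independent of $c_0\le1$ and $C_2$.

Under (F) the vectors $\beta_1,\beta_2$ are deterministic. Under (R), their pairs of coordinates are independent and bounded by one. In both cases, the expectation of (A.15) over the design is at most

$$C\,2^{-D}\,E\|\beta_2\|^2\,\exp\big(CE\|\beta_1\|^2+CE\|\beta_2\|^2\big).$$

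For $c_0$ small, the squared Hellinger distance for one subject is thus at most $CD^{k-1}n^{2-k}2^{-D/2}$. For $N$ subjects it is at most $N$ times this, and hence at most $Ce^LD^{k-1}2^{-D/2}$. This is below $1/100$ if $C_2$ is large. Total variation distance is bounded by Hellinger distance, which proves (i). □

**Proof of (3.8).** Decide between $\Pi_+$ and $\Pi_-$ according to the sign of $\mathbf e^T\check\mu-z_0$. By (i), this decision is wrong with probability at least $0.45$ under one of the two distributions. By (ii), $\|\check\mu-\bar\theta\|\ge\Delta/2$ then has probability at least $0.44$. The same bound must hold for some fixed $g_1,\dots,g_N$. This completes the proof of Theorem 3.2. □

**Proof of Corollary 3.1.** Let $\beta_n$ be the supremum of the norm of the bias. Applying (3.8) to the average of $N\le n$ such estimates gives

$$\beta_n^2+C'N^{-1}n^{-(k-1)/p}\ge c(nN)^{-(k-1)/p}.$$

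Since $(k-1)/p<1$, a sufficiently large fixed $N$ gives the bound on $\beta_n$. For the last assertion, the lower bound follows by taking all surfaces equal, and the upper bound by Minkowski's inequality. □

### A.5 Proofs for Section 4

We first show that, for $N\le n^A$,

$$N/N_n^*\to0\ \Rightarrow\ N\rho_{n,N}^2\to0,\qquad N/N_n^*\to\infty\ \Rightarrow\ N\rho_{n,N}^2\to\infty. \tag{A.16}$$

Put $a=|\nu|+m/2$ and $\vartheta=1-a(k-2)$. Define

$$N'=n^{(k-1)/(a+1)}=n^{k-2+\vartheta/(a+1)},\qquad N''=n^{(k-1)^2/p}=n^{k-2+\vartheta/p}.$$

By (3.6),

$$N\rho_{n,N}^2\asymp\Big(\frac N{N'}\Big)^{(a+1)/p}+N\delta^{2(k-1)}+\frac{N}{N''L^{(k-1)(2p-k+1)/p}}.$$

The middle term is at most $N/N'$. If $\vartheta\le0$, then $N_n^*=N'\le N''$, and (A.16) follows.

If $\vartheta>0$, the exponents of $n^{k-2}$, $N''$ and $N'$ are strictly increasing. For $N\le N''/\log n$, all three terms tend to zero. For larger $N$ we have $L\asymp\log n$, so the last term is of order $N/N_n^*$. Since $N_n^*=o(N')$, (A.16) follows again.

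**Proof of Theorem 4.1.** The upper bound follows from (3.7), applied conditionally on the surfaces, and from $E\|\bar\theta-\mu\|^2\le m/N$.

For the lower bound we use two pairs of distributions, each giving data laws at total variation distance at most $1/10$. The pair from Lemma A.2 has means at distance at least $c\rho_{n,N}$. For the second pair, put weights $1/2\pm cN^{-1/2}$ on $g_0$ and the remaining weight on a fixed small translate of $g_0$. The means then differ by at least a constant times $N^{-1/2}$. For small $c$, the total variation bound holds even if the surfaces themselves are observed.

To place these pairs in $\mathcal P$, let $\Pi_0$ be uniform on the $2m$ translates of $g_0$ by a small fixed amount in the positive and negative coordinate directions. Replace each $\Pi$ by $(\Pi+\Pi_0)/2$. Its covariance matrix is at least half that of $\Pi_0$, so it belongs to $\mathcal P$ for small $\gamma$. The difference of the means is halved. The total variation distance does not increase, since the new data can be generated by replacing each subject, with probability $1/2$, by a fresh subject from $\Pi_0$.

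As in the proof of (3.8), every estimate has error at least $c(N^{-1/2}+\rho_{n,N})$ with probability at least $0.45$ under some $\Pi\in\mathcal P$. This proves the lower bound and, by (A.16), the last assertion. □

**Proof of Corollary 4.1.** By (3.7) and (A.16), $NE\|\hat\mu-\bar\theta\|^2\to0$ uniformly over $\mathcal P$. The peaks are bounded and $\Sigma\succeq\gamma\,\mathrm{Id}$. The Lindeberg theorem therefore gives

$$\sqrt N\,\Sigma^{-1/2}(\bar\theta-\mu)\xrightarrow{\mathcal D}\mathcal N_m(0,\mathrm{Id})$$

along every sequence in $\mathcal P$.

The pilots are bounded, and Lemma 2.3 gives $\sup_{\mathcal G}E\|\theta^0-\theta\|^2\to0$. Hence $\hat\Sigma-\Sigma\to0$ in probability, uniformly over $\mathcal P$. The assertions follow from Slutsky's theorem and, for two groups, from their independence. □

## References

Akhavan, A., Gogolashvili, D., Tsybakov, A.B. (2024). Estimating the minimizer and the minimum value of a regression function under passive design. *J. Mach. Learn. Res.* **25**. arXiv:2211.16457.

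Belitser, E., Ghosal, S., van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* **40**, 2850-2876.

Bigot, J., Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *Ann. Statist.* **41**, 923-956.

Bonhomme, S., Jochmans, K., Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Butcher, J.C. (1963). Coefficients for the study of Runge-Kutta integration processes. *J. Austral. Math. Soc.* **3**, 185-201.

Cai, T.T., Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012-1041.

Cai, T.T., Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**, 2330-2355.

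Chang, W., Kuchibhotla, A.K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Collier, O., Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

Davenport, S., Nichols, T.E., Schwartzman, A. (2022). Confidence regions for the location of peaks of a smooth random field. arXiv:2208.00251.

Facer, M.R., Müller, H.G. (2003). Nonparametric estimation of the location of a maximum in a response surface. *J. Multivariate Anal.* **87**, 191-217. Manuscript title: Nonparametric estimation of the peak location in a response surface.

Gasser, T., Müller, H.G., Köhler, W., Molinari, L., Prader, A. (1984). Nonparametric regression analysis of growth curves. *Ann. Statist.* **12**, 210-229.

Kneip, A., Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* **20**, 1266-1305.

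Koltchinskii, V., Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Müller, H.G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions. *Scand. J. Statist.* **12**, 221-232.

Müller, H.G. (1989). Adaptive nonparametric peak estimation. *Ann. Statist.* **17**, 1053-1069.

Neyman, J., Scott, E.L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1-32.

Nikol'skii, S.M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer-Verlag: Berlin.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

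Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4**, 240-243.

Tsybakov, A.B. (1990). Locally-polynomial algorithms of passive stochastic approximation. *Problems Control Inform. Theory* **19**, 181-195.
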